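# The Price of Exact Fairness in Online Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair online selection algorithms often meet their quotas only in proportion, and leave positions unfilled in order to do so. We study the prophet problem in which quotas must be met in full, under an arbitrary feasibility constraint, and we determine the optimal approximation ratio for every such constraint. In uniform random order it equals the largest number of candidates whose outcome changes along an edge of the feasible polytope. It is attained in polynomial time given an optimization oracle. We also determine the optimal ratio for every other distribution of arrival orders, using an algorithm whose output distribution does not depend on the order. The ratio is 2 for the bases of a matroid, and larger for every other family of sets of equal size. It is unbounded for matchings, and it is $2k$ in the worst case for matroids with hard quotas on $k$ colors.

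## 1. Introduction

Institutions that decide about people one at a time often make promises about the end result. A committee must have all its seats filled, every pupil must be placed in some school, and each group must receive an agreed share of the positions. Such promises cannot be kept by rejecting candidates when in doubt. A rejection may rule out a fair outcome just as an acceptance can.

Correa et al. (2021) brought quotas to the prophet problem. In their multi-color model a single candidate is chosen, and the offline benchmark chooses from color $j$ with a prescribed probability $p_j$. They give an optimal online 2-approximation, and they ask for extensions to matchings, matroids and general combinatorial allocations. Their online algorithm, however, has to respect the probabilities only *conditional on choosing someone*. It chooses from color $j$ with probability $p_j/2$, and half of the time the position stays empty.

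If quotas may be scaled down in this way, then online contention resolution already gives constant ratios for matroids and matchings (Feldman et al., 2016; Lee & Singla, 2018; Ezra et al., 2020). These schemes, like the matroid prophet inequalities of Kleinberg & Weinberg (2012) and Ehsani et al. (2018), rely on rejection always being allowed. So do the guarantees of Arsenis & Kleinberg (2022) for individually fair stopping rules. Dütting et al. (2026) take a different route and express fairness through the objective.

In this paper we hold the online algorithm to the same quotas as the offline benchmark, and ask how much value this costs.

### 1.1. Our Results

We allow any finite set of outcomes for each candidate, any family $\mathcal X$ of feasible assignments, and any quotas on the probabilities of the outcomes. The family need not be downward closed. Call a set of candidates an *exchange* if it is the set on which two adjacent vertices of the feasible polytope differ, and let $\ell$ be the size of the largest exchange.

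Our main result is that, for **every** family $\mathcal X$, the optimal ratio in uniform random order is **exactly $\ell$** (Theorem 1). The guarantee holds candidate by candidate and against the ex-ante relaxation. The lower bound holds even for algorithms that choose the order themselves.

Our second result covers every distribution of arrival orders. Let $\rho$ be the smallest probability that a given member of an exchange arrives before its other members. Then the optimal ratio is **exactly $1/\rho$** (Theorem 2). One algorithm attains it for all distributions at once, and its output has the same distribution under every order.

Evaluating $\ell$ settles, for exact quotas, the three directions proposed by Correa et al. (Corollary 2 and Theorem 3).

| Feasible assignments | Optimal ratio in random order |
|---|---|
| Bases of a matroid | $2$ |
| Any other family of sets of equal size | at least $3$ |
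| Matchings of a graph | length of a longest path or even cycle |
| Allocations of $m$ items to $n$ candidates | $\min\{n,m+1\}$ |
| Placements in $m$ units with load bounds | at most $m$, and this is tight |
| Matroid bases with hard quotas on $k$ colors | at most $2k$, and this is tight |

In the last row the ratio remains $\Theta(k)$ when the hard quotas are the only fairness requirement. We are not aware of an earlier constant ratio under exact quotas even for the first row.

## 2. The Exact Multi-Color Prophet Problem

In the *exact multi-color prophet problem* there are $n$ candidates, whose order of arrival is uniformly random. Candidate $i$ must be given an outcome from a finite set $O_i$, for example $\{\text{reject},\text{accept}\}$, a set of schools, or the bundles of a set of items. We are given a family $\mathcal X\subseteq O_1\times\dots\times O_n$ of at least two feasible assignments.

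Candidate $i$ has a valuation $v_i:O_i\to\mathbb R_{\ge0}$, drawn from a known distribution $F_i$ with finite means. The valuations are independent of each other and of the order. When $i$ arrives we see her identity and $v_i$, and we irrevocably fix her outcome $X_i$. The final assignment $X$ must lie in $\mathcal X$, and its value is $\sum_i v_i(X_i)$.

### 2.1. Key Definitions

**Exact fairness.** For $A\in\mathcal X$, let $\chi(A)$ be the vector with coordinates $\chi(A)_{io}=\mathbf 1[A_i=o]$. The *feasible polytope* is $\mathcal P=\operatorname{conv}\{\chi(A):A\in\mathcal X\}$. When the outcomes are accept and reject, we identify assignments with sets, and $\mathcal P$ with the convex hull of their indicator vectors. A *quota* is a closed set $Q$ that intersects $\mathcal P$.

**Definition 1** (exact fairness)**.** An online or offline algorithm is *exactly fair* if its output $X$ is feasible almost surely and $\mathbf E[\chi(X)]\in Q$.

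For example, given colors $C_1,\dots,C_k$, the quota may require that $p_j$ candidates of color $j$ are accepted in expectation. Colors may overlap, and each candidate may be her own color.

**Fair optimum.** We write $\mathrm{FairOpt}$ for the supremum of the expected value over exactly fair offline algorithms, which see all valuations in advance. When $\mathcal X$ consists of the singletons, this is the benchmark of Correa et al. (2021).

**Definition 2** (approximation ratio)**.** An online algorithm is an *$\alpha$-approximation for $\mathcal X$* if, for all $Q$ and $F_1,\dots,F_n$, it is exactly fair and has expected value at least $\mathrm{FairOpt}/\alpha$.

**Ex-ante relaxation.** A *request rule* draws for each candidate a request $R_i\in O_i$, using $v_i$ and independent coins. Its *marginals* are $q_{io}=\mathbf P(R_i=o)$. The requests need not form a feasible assignment. We set

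$$\mathrm{ExAnte}=\max\Big\{\sum_i\mathbf E[v_i(R_i)] \;:\; q\in\mathcal P\cap Q\Big\}.$$

The maximum is attained, because the functions $\mathbf P(R_i=o\mid v_i)$ range over a weak\* compact set on which the marginals and the objective are continuous. Given an offline algorithm, we may draw $R_i$ from the conditional law of $X_i$ given $v_i$. This preserves the marginals and the value, so $\mathrm{FairOpt}\le\mathrm{ExAnte}$.

**Exchanges.** Let $D(A,B)=\{i:A_i\ne B_i\}$. Two feasible assignments are *adjacent*, or *neighbors*, if their vectors are the endpoints of an edge of $\mathcal P$.

**Definition 3** (exchange number)**.** An *exchange* is a set $D(A,B)$ with $A$ and $B$ adjacent. The *exchange number* $\ell=\ell(\mathcal X)$ is the largest size of an exchange.

**Exponential arrival times.** The algorithm can draw $n$ independent exponential variables of rate 1, sort them, and attach them to the candidates as they appear. The resulting arrival times $\tau_1,\dots,\tau_n$, indexed by candidate, are independent and exponential of rate 1. We use this description throughout the section.

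### 2.2. Optimal Online Algorithm

#### 2.2.1. The Algorithm

The algorithm writes $q$ as an average of feasible assignments, which we call *plans*. An arriving candidate picks one plan as the *leader* and receives the outcome that this plan currently gives her. Every plan that disagrees then moves along an edge of $\mathcal P$ so as to agree. The following lemma supplies the moves.

**Lemma 1.** *For all $A,B\in\mathcal X$ there are weights $\gamma_{A,B}(Z)\ge0$ on the neighbors $Z$ of $A$, of total at most $n$, such that:*

1. *if $\gamma_{A,B}(Z)>0$, then $Z_i=B_i$ for all $i\in D(A,Z)$, so that $D(A,Z)\subseteq D(A,B)$;*
2. *for every $i\in D(A,B)$, we have $\sum_{Z:\,i\in D(A,Z)}\gamma_{A,B}(Z)=1$.*

*Proof.* If $A=B$, take all weights zero. Otherwise consider the affine function $f(y)=\sum_i(1-y_{i,A_i})$, which equals $|D(A,Z)|$ at $\chi(Z)$. The hyperplane $f=1/2$ strictly separates $\chi(A)$ from all other vertices. Hence the vertices of the slice $\mathcal P_A=\mathcal P\cap\{f=1/2\}$ are the points

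$$\chi(A)+\frac{\chi(Z)-\chi(A)}{2|D(A,Z)|},\qquad Z\text{ a neighbor of }A.$$

The same expression with $B$ in place of $Z$ gives a point of $\mathcal P_A$. Write it as a convex combination of these vertices with coefficients $\theta_Z$, and put $\gamma_{A,B}(Z)=\theta_Z|D(A,B)|/|D(A,Z)|$. The weights sum to at most $n$, and

$$\chi(B)-\chi(A)=\sum_Z\gamma_{A,B}(Z)\,\big(\chi(Z)-\chi(A)\big).$$

In a coordinate $(i,o)$ with $o\neq A_i$, this reads $\mathbf 1[B_i=o]=\sum_Z\gamma_{A,B}(Z)\mathbf 1[Z_i=o]$. Taking $o\ne B_i$ gives the first claim. Taking $o=B_i$ then gives the second. ∎

We fix one choice of weights for each pair $A,B$.

The moves described so far would distort the marginals. A move can be triggered by any member of its exchange, so large exchanges would be used at a higher rate than small ones. The algorithm corrects this with *idle moves* between arrivals, which make every exchange behave as if it had $\ell$ members.

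---
**Algorithm 1** BALANCED PLANS

**Input:** a request rule with marginals $q\in\mathcal P$
**Output:** a feasible assignment $X$

1. Write $q$ as a convex combination $\sum_{s=1}^T\lambda_s\chi(\bar A^s)$ with all $\lambda_s>0$. Set $A^s\leftarrow\bar A^s$ for all $s$.
2. Between arrivals, for every pair $s,r$ and every neighbor $Z$ of $A^s$, perform the idle move $A^s\leftarrow Z$ at rate
$$\lambda_r\,\gamma_{A^s,A^r}(Z)\,\big(\ell-|D(A^s,Z)|\big).$$
3. When candidate $i$ arrives:
   - Draw $R_i$. Draw a leader $r$ from $\{r:\bar A^r_i=R_i\}$, with probability proportional to $\lambda_r$.
   - Set $X_i\leftarrow A^r_i$.
   - For each $s$ with $A^s_i\ne A^r_i$, draw a neighbor $Z$ of $A^s$ with $i\in D(A^s,Z)$, with probability $\gamma_{A^s,A^r}(Z)$. Set $A^s\leftarrow Z$.
---

The leader is drawn using the initial plans, while the outcome is read from the current ones.

Updating a convex combination by exchanges goes back to swap rounding (Chekuri et al., 2010). Letting each arrival follow one of its members is the controller mechanism of Adamczyk & Włodarczyk (2018), which is the closest earlier algorithm. Their scheme works with packing constraints such as matroids, and it lets the marginals decay. Lemma 1 and the idle moves are what allow arbitrary constraints and exact marginals.

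#### 2.2.2. Approximation Ratio

**Theorem 1** (approximation ratio, random order)**.** *For every family $\mathcal X$, Algorithm 1 with an optimal request rule is exactly fair and has expected value at least $\mathrm{ExAnte}/\ell(\mathcal X)$. For every $\mathcal X$, no online algorithm is an $\alpha$-approximation with $\alpha<\ell(\mathcal X)$, even if it may choose the order of the candidates adaptively.*

The plans interact in a complicated way. Our approach is to watch a single candidate. Until she arrives, the outcomes that the plans give her change at the rates of a voter model (Holley & Liggett, 1975), whose expectations can be computed exactly. We first check feasibility.

**Lemma 2.** *At all times, every plan is feasible and agrees with $X$ on all candidates who have arrived. In particular, the output is feasible.*

*Proof.* Plans move only to feasible assignments. By Lemma 1, a move changes only coordinates on which two plans disagree, so by induction it never changes the outcome of an earlier candidate. When $i$ arrives with leader $r$, each plan that moves gets the outcome $A^r_i=X_i$ in coordinate $i$. The other plans already have it. ∎

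The next lemma is the main step.

**Lemma 3.** *For every candidate $i$ and outcome $o$,*

$$\mathbf P(X_i=o\mid v_i,R_i)=\frac1\ell\,\mathbf 1[R_i=o]+\Big(1-\frac1\ell\Big)q_{io}.\tag{1}$$

*Proof.* Let $L_j$ be the leader drawn by candidate $j$. It depends only on $v_j$ and on fresh coins. Writing $o'=\bar A^r_j$, we have $\mathbf P(L_j=r)=q_{jo'}\cdot\lambda_r/q_{jo'}=\lambda_r$. So the leaders are independent with law $\lambda$.

Consider the process in which $i$ never arrives and everything else is unchanged. It is a finite Markov chain in continuous time, whose state consists of the plans and the set of waiting candidates. It is independent of $(\tau_i,v_i,R_i,L_i)$, and it agrees with the real process before time $\tau_i$. Write $A^s(t)$ for its plans.

Fix a state, two indices $s,r$, and a neighbor $Z$ of $A^s$ with $\gamma=\gamma_{A^s,A^r}(Z)>0$ and $i\in D=D(A^s,Z)$. By Lemmas 1 and 2, all members of $D$ are still waiting. Plan $s$ moves to $Z$ on account of plan $r$ in two ways:

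- by an idle move, at rate $\lambda_r\gamma\,(\ell-|D|)$;
- by the arrival of some $j\in D\setminus\{i\}$ with leader $r$, at total rate $\lambda_r\gamma\,(|D|-1)$.

The sum is $(\ell-1)\lambda_r\gamma$, whatever the size of $D$. Each such move changes $A^s_i$ to $A^r_i$, and $A^s_i$ changes in no other way. Sum over $Z$ using part 2 of Lemma 1, and then over $r$. We find that $A^s_i$ jumps to an outcome $o\neq A^s_i$ at rate $(\ell-1)z_o$, where $z_o=\sum_r\lambda_r\mathbf 1[A^r_i=o]$.

Since $\sum_o z_o=1$, the generator of the chain maps the function $\mathbf 1[A^s_i=o]$ to $(\ell-1)(z_o-\mathbf 1[A^s_i=o])$. Therefore $y_s(t)=\mathbf P(A^s_i(t)=o)$ satisfies

$$y_s'(t)=(\ell-1)\Big(\sum_r\lambda_ry_r(t)-y_s(t)\Big).$$

Averaging with the weights $\lambda_s$ shows that $\sum_r\lambda_ry_r(t)$ is constant, and so equal to $q_{io}$. Hence

$$y_s(t)=e^{-(\ell-1)t}\,\mathbf 1[\bar A^s_i=o]+\big(1-e^{-(\ell-1)t}\big)q_{io}.$$

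Finally, $X_i=A^{L_i}_i(\tau_i)$ almost surely, and $\bar A^{L_i}_i=R_i$. The time $\tau_i$ is independent of $(v_i,R_i,L_i)$, and $\mathbf E[e^{-(\ell-1)\tau_i}]=1/\ell$. This proves (1). ∎

For the lower bound we use a quota that confines all algorithms to one edge.

**Lemma 4.** *Let $A,B$ be adjacent and let $Q=\{(1-\epsilon)\chi(A)+\epsilon\chi(B)\}$. Every exactly fair algorithm outputs $B$ with probability $\epsilon$ and $A$ otherwise. Its output is therefore determined by the outcome of any one candidate in $D(A,B)$.*

*Proof.* There is an affine function that is nonnegative on $\mathcal P$ and vanishes there exactly on the edge. Its expectation at $\chi(X)$ is zero, so $X\in\{A,B\}$ almost surely. The quota then fixes the two probabilities. ∎

*Proof of Theorem 1.* The output is feasible by Lemma 2. Taking expectations in (1) gives $\mathbf E[\chi(X)]=q\in Q$. Multiplying (1) by $v_i(o)$, summing over $o$ and taking expectations gives

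$$\mathbf E[v_i(X_i)]=\frac1\ell\,\mathbf E[v_i(R_i)]+\Big(1-\frac1\ell\Big)\sum_o q_{io}\,\mathbf E[v_i(o)].\tag{2}$$

The last term is nonnegative, so the total value is at least $\mathrm{ExAnte}/\ell$.

For the lower bound, take adjacent $A,B$ such that $D=D(A,B)$ has size $\ell$. Independently for each $i\in D$, let $v_i(B_i)=1$ with probability $\delta$. All other values are zero. Use the quota of Lemma 4 with $\epsilon=1-(1-\delta)^\ell$. The offline algorithm that outputs $B$ when some value is 1, and $A$ otherwise, is exactly fair. Hence $\mathrm{FairOpt}\ge\ell\delta$.

Now let $I$ be the first member of $D$ that an exactly fair online algorithm sees. All valuations seen before are identically zero, so $I$ is independent of the valuations and contributes at most $\delta$. By Lemma 4 the output is fixed once $I$ has been served. So for $j\in D$, the event $\{I\ne j,\ X=B\}$ is independent of $v_j$. The expected value is thus at most

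$$\delta+\delta\sum_{j\in D}\mathbf P(I\neq j,\ X=B)=\delta\big(1+(\ell-1)\epsilon\big).$$

Letting $\delta\to0$ completes the proof. ∎

We remark that (2) holds for values of either sign, and so also for costs. It says that the algorithm recovers exactly a $1/\ell$ share of what the requests gain over a lottery that has the same marginals and ignores the valuations.

#### 2.2.3. Running Time

**Proposition 1** (running time)**.** *Suppose that the sets $O_i$, finitely supported rational distributions $F_i$ and a rational polyhedron $Q$ are given explicitly. Given $\ell$ and an oracle that maximizes linear functions over $\mathcal P$, the algorithm of Theorem 1 can be implemented exactly in expected polynomial time.*

*Proof.* We use two results of Grötschel et al. (1988, Chapter 6) on rational polytopes of polynomially bounded vertex complexity. Optimization and separation are polynomially equivalent. With either oracle, a rational point of the polytope can be written in polynomial time as a convex combination of affinely independent vertices.

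The first result gives separation oracles for $\mathcal P$ and for each slice $\mathcal P_A$. It also lets us solve the linear program defining $\mathrm{ExAnte}$. The second gives polynomially many initial plans, and polynomially many nonzero weights $\gamma_{A,B}$ for any given pair.

Only the sequence of events has to be simulated, and the next event has rational probabilities proportional to the rates. The total idle rate is at most $Tn\ell$, while the arrival rate is at least 1 until the end. So the expected number of idle moves is at most $Tn^2\ell$. ∎

Any upper bound on $\ell$ can be used in its place, and it then becomes the approximation ratio.

## 3. General Arrival Distributions

We next let the order be drawn from an arbitrary distribution $\pi$, independently of the valuations. This covers a fixed order, as well as situations in which some colors tend to apply later than others.

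We also ask for a stronger form of fairness. Algorithm 1 meets the quota on average over the order. We now want the distribution of the whole assignment to be the same for every order. Independence from arrival position was studied for the secretary problem by Buchbinder et al. (2014). Order-independent output distributions were introduced in contention resolution by Aminian et al. (2026), for downward-closed constraints and scaled marginals.

### 3.1. Key Definitions

**Definition 4** (priority)**.** The *priority* of $\pi$ on $\mathcal X$ is

$$\rho(\mathcal X,\pi)=\min_{D\text{ an exchange}}\ \min_{i\in D}\ \mathbf P_\pi(i\text{ is the first member of }D\text{ to arrive}).$$

This is a one-sided form of min-wise independence (Broder et al., 2000), restricted to exchanges.

**Restriction to a face.** Fix $q\in\mathcal P$, and let $\mathcal X_q$ consist of the assignments in the smallest face of $\mathcal P$ that contains $q$. Then $q$ is a convex combination of all the vectors $\chi(A)$, $A\in\mathcal X_q$, with strictly positive coefficients. In particular, $q_{io}>0$ if and only if some $A\in\mathcal X_q$ has $A_i=o$. In describing the algorithm we delete all other outcomes, since they are never requested. Edges of this face are edges of $\mathcal P$.

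**The lottery $\mu_q$.** For a weight vector $w=(w_{io})$, define

$$\Phi(w)=\max_{A\in\mathcal X_q}\langle w,\chi(A)-q\rangle.$$

Let $N$ be the subspace of those $w$ for which all these inner products vanish. A strictly positive combination of the inner products is always zero, so $\Phi(w)>0$ for $w\notin N$. On the quotient by $N$, the function $\Phi$ is continuous and positively homogeneous, and hence at least a positive multiple of a norm. Thus $e^{-\Phi}$ is integrable on the quotient.

Draw $W$ from the quotient with density proportional to $e^{-\Phi}$. We let $\mu_q$ be the law of the almost surely unique assignment that attains $\Phi(W)$. If $\mathcal X_q$ has one element, $\mu_q$ is the point mass on it.

The probabilities $\mu_q(A)$ are known in geometry as the Wachspress coordinates of $q$ (Warren, 1996; Ju et al., 2005). We prove below everything that we need about them.

### 3.2. Optimal Online Algorithm

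#### 3.2.1. The Algorithm

The algorithm keeps a single plan with law $\mu_q$. It relies on the fact that, under this law, the outcome of any candidate can be redrawn independently at the cost of one exchange.

A *menu* for candidate $i$ is a tuple $M=(M^o)_{o\in O_i}$ of pairwise adjacent assignments in $\mathcal X_q$ with $M^o_i=o$. We write $q_i$ for the distribution $(q_{io})_{o\in O_i}$.

**Lemma 5.** *For every candidate $i$ there is a random menu $M$ such that, if $Y\sim q_i$ is independent of $M$, then $M^Y\sim\mu_q$. In particular, $\mu_q$ has marginals $q$.*

*Proof.* The claim is trivial if $|O_i|=1$. Otherwise fix $o_0\in O_i$, and let $U$ be the space of weight vectors supported on the coordinates $(i,o)$ with $o\ne o_0$. Denote the entries of $u\in U$ by $u_o$, with $u_{o_0}=0$.

If $u\in U\cap N$, then $\langle u,\chi(A)\rangle=u_{A_i}$ is constant over $\mathcal X_q$. Every outcome occurs as some $A_i$, so $u=0$. Choose a complement $H$ of $N\oplus U$. We identify the quotient with $U\oplus H$ and write $W=u+z$, with $u\in U$ and $z\in H$.

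Define

$$c_o(z)=\max\{\langle z,\chi(A)-q\rangle : A\in\mathcal X_q,\ A_i=o\}.$$

If $A\ne B$ lie in $\mathcal X_q$ and $A_i=B_i$, then the nonzero functional $\langle\cdot,\chi(A)-\chi(B)\rangle$ vanishes on $N\oplus U$. It is therefore nonzero on $H$. So for almost every $z$, each $c_o(z)$ is attained by a unique assignment $M^o(z)$.

Fix such a $z$ and put $y_o=u_o+c_o(z)$. The assignments attaining $\Phi(u+z)$ are the $M^o(z)$ for which $y_o$ is largest, and

$$\Phi(u+z)=\max_o y_o-\sum_oq_{io}u_o=\sum_{o'}q_{io'}\big(\max_o y_o-y_{o'}\big)+\kappa(z),$$

where $\kappa(z)=\sum_oq_{io}c_o(z)$.

For a fixed $o$, the gaps $g_{o'}=y_o-y_{o'}$ with $o'\ne o$ are affine coordinates on $U$. This change of coordinates and its inverse both have integer matrices, so its Jacobian is $\pm1$. The region where $y_o$ is largest is $\{g\ge0\}$. The integral of $e^{-\Phi(u+z)}$ over this region is

$$e^{-\kappa(z)}\prod_{o'\ne o}\int_0^\infty e^{-q_{io'}g}\,dg=\frac{e^{-\kappa(z)}}{\prod_{o'}q_{io'}}\cdot q_{io}.$$

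The first factor on the right does not depend on $o$. So, conditional on $z$, the assignment attaining $\Phi(W)$ is $M^o(z)$ with probability $q_{io}$.

It remains to check that $M(z)$ is a menu. Given $o\ne o'$, choose $u$ so that $y_o=y_{o'}$ and all other entries of $y$ are smaller. Then the linear function $\langle u+z,\cdot\rangle$ is maximized over the face at exactly two vertices, those of $M^o(z)$ and $M^{o'}(z)$. These assignments are therefore adjacent. ∎

---
**Algorithm 2** ONE EXCHANGE

**Input:** a request rule with marginals $q\in\mathcal P$
**Output:** a feasible assignment $X$

1. Draw a plan $A\sim\mu_q$.
2. When candidate $i$ arrives:
   - Draw a menu $M$ for $i$ from the law in Lemma 5, conditioned on $M^Y=A$.
   - Draw $R_i$. If $M^{R_i}$ agrees with $A$ on all earlier candidates, set $A\leftarrow M^{R_i}$.
   - Set $X_i\leftarrow A_i$.
---

Starting from a simulated solution and resampling it at each arrival is the approach of Aminian et al. (2026). The symmetric test, which permits an update exactly when it preserves all past decisions, is taken from the matroid secretary algorithm of Singla (2026). So is its use to make the state independent of the order. Lemma 5 makes these ideas applicable to arbitrary constraints and prescribed marginals. We make no claim about the running time of Algorithm 2.

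#### 3.2.2. Fairness and Approximation Ratio

**Theorem 2** (approximation ratio, general arrivals)**.** *For every $\mathcal X$ and every fixed order, the output of Algorithm 2 has law $\mu_q$. With an optimal request rule, it is exactly fair under every $\pi$ and has expected value at least $\rho(\mathcal X,\pi)\cdot\mathrm{ExAnte}$. For every $\mathcal X$ and $\pi$, no online algorithm is an $\alpha$-approximation with $\alpha<1/\rho(\mathcal X,\pi)$, where $1/0=\infty$. This holds even if it is told the order in advance and must meet the quota only on average over $\pi$.*

*Proof.* **Fairness.** Fix the order. Updates never change the outcomes of earlier candidates, so the final plan equals $X$. We show by induction that the plan always has law $\mu_q$.

Suppose that this holds just before $i$ arrives, and put $Y=A_i$. The plan is independent of $(v_i,R_i)$. By the way the menu is drawn, $(M,Y)$ has the joint law of Lemma 5 and $A=M^Y$. Thus $M$, $Y$ and $(v_i,R_i)$ are independent, and both $Y$ and $R_i$ have law $q_i$.

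Given $M$, consider the map that swaps the entries of the pair $(Y,R_i)$ if $M^Y$ and $M^{R_i}$ agree on all earlier candidates, and otherwise leaves the pair unchanged. The condition is symmetric in the two entries, so the map preserves the law $q_i\otimes q_i$. The first entry $Y'$ of the resulting pair therefore has law $q_i$ and is independent of $M$. The new plan is $M^{Y'}$, which has law $\mu_q$ by Lemma 5.

**Value.** We have just seen that the joint law of $(M,Y,v_i,R_i)$ is the same for every order. So when the order is drawn from $\pi$, it is independent of this tuple. Condition on the tuple. If $Y=R_i$, then $X_i=R_i$. Otherwise $D(M^Y,M^{R_i})$ is an exchange containing $i$, and $X_i=R_i$ exactly when $i$ is its first member to arrive. In both cases $X_i=R_i$ with probability at least $\rho$. Hence $\mathbf E[v_i(X_i)]\ge\rho\,\mathbf E[v_i(R_i)]$ for every $i$.

**Lower bound.** Let $D=D(A,B)$ and $i\in D$ attain the minimum in Definition 4. Use the quota of Lemma 4. Let $v_i(B_i)=1$ with probability $\epsilon$, and let all other values be zero. Choosing $B$ exactly when $v_i(B_i)=1$ shows that $\mathrm{FairOpt}\ge\epsilon$.

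Let $G$ be the event that $i$ is first in $D$. On $G$ an online algorithm collects at most $\rho\epsilon$ in expectation. Outside $G$, its output is determined before $v_i$ is revealed. The event $G^c\cap\{X=B\}$ is thus independent of $v_i$, and it has probability at most $\epsilon$. The total value is at most $\rho\epsilon+\epsilon^2$, and we let $\epsilon\to0$. ∎

The following consequences are immediate from Definition 4.

**Corollary 1** (the role of the order)**.** *No distribution of orders gives a better ratio than the uniform one. If $\ell=2$, then using any fixed order or its reverse, each with probability $1/2$, already gives ratio 2. If $\ell\ge2$, then no fixed order admits a bounded ratio.*

## 4. Applications

In this section the order is uniformly random. We compute the exchange number of standard constraints in Section 4.1, and turn to hard quotas in Section 4.2.

### 4.1. Matroids, Matchings and Allocations

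**Corollary 2** (standard constraints)**.** *The optimal ratio under exact fairness is as follows.*

1. *If $\mathcal X$ is a family of sets of equal size, it is 2 when $\mathcal X$ is the family of bases of a matroid, and at least 3 otherwise.*
2. *If the candidates are the edges of a graph and $\mathcal X$ is its family of matchings, it is the largest number of edges in a path or even cycle of the graph.*
3. *If $m\ge1$ items are allocated in arbitrary disjoint bundles, and items may remain unallocated, it is $\min\{n,m+1\}$.*
4. *If each candidate must be placed in one of $m\ge2$ units, subject to eligibility lists and to lower and upper bounds on the loads, it is at most $m$. This bound is attained.*

*Proof.* By Theorem 1 it suffices to compute $\ell$.

(1) Distinct sets of equal size differ in at least two elements. Such a family consists of the bases of a matroid if and only if every edge of its polytope is parallel to a vector $e_i-e_j$ (Gelfand et al., 1987).

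(2) Two matchings are adjacent if and only if their symmetric difference is a single path or even cycle (Chvátal, 1975). Every path and every even cycle is such a difference.

For the remaining parts we use a simple test. Suppose that $D(A,B)$ splits into two nonempty parts, each of which can be switched from $A$ to $B$ on its own without losing feasibility. The two resulting assignments $Z,Z'$ satisfy $\chi(Z)+\chi(Z')=\chi(A)+\chi(B)$. So $A$ and $B$ are not adjacent.

(3) Form a graph on $D(A,B)$ by joining $i\ne j$ if some item lies in $A_i\cap B_j$. It has at most $m$ edges, and any union of its components can be switched on its own. For adjacent $A,B$ it is therefore connected, which gives $|D(A,B)|\le m+1$.

Conversely, let $d=\min\{n,m+1\}$, where we may assume $d\ge2$. For each $i<d$, let $A$ give item $i$ to candidate $i$, and let $B$ give it to candidate $i+1$. The feasible assignments in which each candidate $i$ gets $A_i$ or $B_i$ span a face of $\mathcal P$. They are obtained from $A$ by switching a prefix of the candidates $1,\dots,d$, so their vectors are affinely independent. The face is thus a simplex. Hence $A$ and $B$ are adjacent, and $|D(A,B)|=d$.

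(4) Draw an arc from unit $A_i$ to unit $B_i$ for each $i\in D(A,B)$. These arcs decompose into simple cycles, and simple paths from units whose load falls to units whose load rises. Switching any subfamily of these pieces keeps every load between its values under $A$ and $B$. For adjacent $A,B$ there is therefore only one piece, and it has at most $m$ arcs.

For tightness, take $m$ candidates, require all loads to be 1, and make candidate $i$ eligible for units $i$ and $i+1$ modulo $m$. There are exactly two feasible assignments, and they differ everywhere. ∎

For a single position, part 1 and Corollary 1 show that one can keep the factor 2 of Correa et al. (2021) and always fill the position. One random bit in the arrival order suffices for this, and some randomness is necessary.

### 4.2. Matroids with Hard Quotas

Let the ground set of a matroid be partitioned into colors $C_1,\dots,C_k$, with integer bounds $a_j\le b_j$. A *fair basis* is a basis $S$ with $a_j\le|S\cap C_j|\le b_j$ for all $j$. Color constraints on matroids have been studied in offline and streaming models (Chierichetti et al., 2019; El Halabi et al., 2023). Here the bounds are part of $\mathcal X$, so they hold in every realization, and a quota $Q$ may be imposed in addition.

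**Theorem 3** (hard quotas)**.** *For the fair bases of any matroid with $k$ colors there is a $2k$-approximation, and for some partition matroid no better ratio is possible. Even with no quota $Q$, there is a partition matroid with $k$ colors on which every online algorithm that always outputs a fair basis has ratio at least $k/12$.*

The upper bound does not depend on the rank or on the number of candidates. The last statement shows that lower bounds on representation are by themselves costly. If we ask only for an independent set that respects the upper bounds, the constraint is an intersection of two matroids, and ratio 3 is achievable for every $k$ (Adamczyk & Włodarczyk, 2018).

Theorem 3 follows from Theorem 1 and the next two lemmas.

**Lemma 6.** *The family of fair bases has exchange number at most $2k$. Equality holds for some partition matroid.*

*Proof.* Let $r$ be the rank. The sets of size $r$ that respect the color bounds are the bases of a second matroid. Indeed, given two such sets $S,S'$ and $e\in S\setminus S'$, swap $e$ for an element of $S'\setminus S$ of the same color if there is one. Otherwise swap it for one in a color where $S'$ has more elements than $S$.

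Write $y(C)=\sum_{i\in C}y_i$. The base polytope of this second matroid is given by the totally unimodular system $0\le y\le1$, $y([n])=r$, $a_j\le y(C_j)\le b_j$. The convex hull of the common bases of two matroids is the intersection of their base polytopes (Edmonds, 1970). So $\mathcal P$ is the base polytope of the original matroid, cut by the inequalities $a_j\le y(C_j)\le b_j$.

Let $A,B$ be adjacent fair bases, with $y=(\mathbf 1_A+\mathbf 1_B)/2$ and $d=\mathbf 1_B-\mathbf 1_A$. Let $G$ be the smallest face of the original base polytope that contains $y$. Its direction space is spanned by its edge directions, which have the form $e_i-e_j$. This space therefore equals $\{z:z(K)=0\text{ for all }K\in\mathcal K\}$ for some partition $\mathcal K$ of the candidates.

Form a second partition $\mathcal C$, with at most $k$ classes. Keep each color for which one of the bounds is tight at $y$, and merge all other colors into one class. Call a vector *balanced* if it sums to zero on every class of $\mathcal K$ and of $\mathcal C$.

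If $z$ is balanced, then $y\pm\eta z\in\mathcal P$ for small $\eta>0$. Since $y$ lies on an edge of $\mathcal P$, the vector $z$ is a multiple of $d$. Moreover, $d$ is itself balanced. Indeed, $\mathbf 1_A$ and $\mathbf 1_B$ lie in $G$, every bound that is tight at $y$ is tight at both, and $|A|=|B|$.

Consider the bipartite multigraph on $\mathcal K$ and $\mathcal C$ in which each candidate of $D(A,B)$ joins her two classes. As $d$ is balanced, no vertex has degree one. So there is a cycle, and it has at most $2k$ edges. Alternating signs along the cycle give a nonzero balanced vector, which must be a multiple of $d$. The cycle is therefore all of $D(A,B)$, and $|D(A,B)|\le2k$.

For equality, let the candidates be the edges of a bipartite cycle of length $2k$. The vertices on one side define a partition matroid, and those on the other side define the colors. Take all capacities and bounds equal to 1. There are exactly two fair bases, and they differ on all $2k$ candidates. ∎

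**Lemma 7.** *For every $k\ge3$ there are a partition matroid with $k$ colors and independent values such that every online algorithm that always outputs a fair basis obtains at most a $12/k$ fraction of the expected value of the best fair basis.*

*Proof.* **The instance.** Let $h=\lceil k/2\rceil$. The candidates are the arcs of a directed graph on the nodes $u_1,\dots,u_h,w_1,\dots,w_h$. It has:

- *path arcs* $u_c\to u_{c+1}$ and $w_{c+1}\to w_c$ for $1\le c<h$;
- *prize arcs* $u_a\to w_b$ for all $a,b\in[h]$;
- a loop at every node other than $u_1$ and $w_1$.

A basis contains exactly one arc entering each node other than $u_1$. The color of an arc is its tail, and we require exactly one arc of each of these $2h-1$ colors. If $k$ is even, add one more color, whose only candidate lies in every basis.

A fair basis consists of a path from $u_1$ to $w_1$ and of cycles covering the other nodes, and the only cycles are the loops. So there is exactly one fair basis $S_{ab}$ for each prize arc. It contains $u_c\to u_{c+1}$ if and only if $c<a$, and $w_{c+1}\to w_c$ if and only if $c<b$.

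Each prize arc independently has value 1 with probability $\delta$. All other values are zero. The offline optimum has expected value $1-(1-\delta)^{h^2}$.

**The online bound.** At any time, let $I$ and $J$ be the sets of indices $a$ and $b$ that are consistent with the decisions made on path arcs. Both are nonempty intervals. Call the prize arc $u_a\to w_b$ *live* if $(a,b)\in I\times J$ when it arrives. Only live prize arcs can be accepted, and whether an arc is live is independent of its own value. So the online value is at most $\delta$ times the expected number of live arcs.

Consider a step with $|I|=x$, $|J|=y$, $xy\ge2$, and $n'$ candidates still waiting. The next arrival is a live prize arc with probability at most $xy/n'$.

The $x-1$ path arcs between consecutive indices of $I$ are still waiting, since a decision on any of them would have split $I$. If the $c$-th of them arrives, then $|I|$ drops by at least $\min\{c,x-c\}$. The same holds for $J$. Since $\sum_{c=1}^{x-1}\min\{c,x-c\}=\lfloor x^2/4\rfloor$, the expected drop of $|I|+|J|$ in this step is at least

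$$\frac{\lfloor x^2/4\rfloor+\lfloor y^2/4\rfloor}{n'}\ \ge\ \frac{xy}{3n'}.$$

For $xy\ge3$ the inequality holds because the numerator on the left is at least $(x^2+y^2-2)/4\ge(xy-1)/2$. For $xy=2$ that numerator equals 1.

The total drop of $|I|+|J|$ is at most $2h-2$. Once $xy=1$, at most one more live arc can arrive. The expected number of live arcs is therefore at most $3(2h-2)+1=6h-5$. As $\delta\to0$, the resulting lower bound on the ratio tends to $h^2/(6h-5)$, which is larger than $k/12$. ∎

For $k<3$ the last statement of Theorem 3 is trivial, so its proof is complete.

## 5. Conclusion and Open Problems

We determined the cost of meeting quotas in full, for every feasibility constraint and every distribution of arrival orders. A candidate's value can influence an exchange only if she arrives before the others whom it affects. Our two algorithms show that, in the worst case, this is the only obstacle.

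Three questions remain. First, Algorithm 1 is efficient and Algorithm 2 is fair for every order, and we do not know an exact polynomial-time algorithm with both properties. Second, the lower bound of Theorem 1 prescribes the marginals of individual candidates. For a given constraint, quotas on a few large colors may allow a better ratio, and it would be useful to characterize it. Third, both algorithms use the value distributions. It is open whether exact color quotas on a matroid admit a constant ratio in the secretary model, where the values are arbitrary and unknown.
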